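# NOISE STABILIZES LAWS BUT NOT PATHS UNDER RADIAL DRIFT BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A radial drift bound controls the Wasserstein-1 distance between two diffusions without any bound on derivatives. We determine what it controls about their trajectories. In dimension one the two questions have the same answer. In every higher dimension, and at every noise level, the optimal Lipschitz coefficient for solutions driven by the same noise is the Grönwall factor $e^{LT}$, where $L$ is the one-sided Lipschitz bound. Without such a bound there is no uniform modulus of continuity. The construction also gives a planar equation with additive Brownian noise that is well posed in law but has no strong solution. Its drift is a monotone field, singular only at time zero, plus a bounded field. Either summand alone gives pathwise uniqueness. We then solve the dimension-free problem for all adapted couplings: the optimal cost is the value of a scalar control problem. In particular, shared noise gives no improvement on the noiseless bound, and the best adapted coupling is exactly $1/p$-Hölder in $L^p$.

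## 1 INTRODUCTION

Many error bounds for diffusion samplers compare two processes driven by one Brownian motion (Beyler & Bach, 2025). The same comparison describes a sampler that is rerun with its random seed fixed. We ask whether noise stabilizes this comparison when the drift is contractive only at large distances.

Consider

$$\mathrm dX_t=b_t(X_t)\,\mathrm dt+\sigma\,\mathrm dB_t,\qquad 0\le t\le T,\tag{1}$$

on $\mathbb R^d$, under the radial bound

$$\langle b_t(x)-b_t(y),x-y\rangle\le-m|x-y|^2+2A|x-y|.\tag{2}$$

The parameters $m,A,\sigma,T>0$ are arbitrary and fixed throughout. Write $X^x$ for the solution started at $x$, and put $r=|x-y|$. Anonymous (2027) proves the sharp estimate

$$W_1(\operatorname{Law}X^x_T,\operatorname{Law}X^y_T)\le\Phi_T(r)\le\kappa(T)r.\tag{3}$$

Here $\Phi_T$ is the mean of an absorbed scalar diffusion. The coefficient $\kappa(T)$ decays exponentially for large $T$ and never exceeds $1+2\chi+2\sqrt{2\chi/\pi}$, where $\chi=A^2/(m\sigma^2)$.

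When the solutions share their noise, subtracting the equations gives

$$|X^x_T-X^y_T|\le\Gamma(r):=e^{-mT}r+\frac{2A}{m}(1-e^{-mT}),\qquad |X^x_T-X^y_T|\le e^{LT}r.\tag{4}$$

The second estimate requires a one-sided Lipschitz bound $L$. Neither estimate uses the noise. The first does not vanish with $r$, and the second diverges with $L$.

There are good reasons to expect an improvement. Scalar solutions stay ordered, so in dimension one (3) also bounds $\mathbb E|X^x_T-X^y_T|$. Moreover, the basic example of (2) is a monotone field plus a bounded field. Monotone drifts are pathwise stable, and noise restores pathwise uniqueness for bounded drifts in every dimension (Veretennikov, 1981).

**The pathwise bounds.** We show that both estimates in (4) are optimal, however large the noise. The second is optimal already in the plane. The first is optimal among bounds that do not depend on the dimension.

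**Contributions.**

(i) *A transition between dimensions one and two.* For $d\ge2$, the optimal shared-noise coefficient is exactly $e^{LT}$. Without $L$, arbitrarily small initial errors can grow to a fixed size (Theorem 2.2).

(ii) *Failure of strong existence.* The classical uniqueness theorems for monotone drifts and for bounded or integrable drifts cannot be combined. A planar equation whose drift is such a sum has a unique law and no strong solution (Theorem 2.3).

(iii) *The exact reach of adapted couplings.* For every continuous nondecreasing cost of polynomial growth, we identify the best dimension-free bound that an adapted coupling can give. The linear cost recovers $\Phi_T$ (Theorem 2.4).

(iv) *The source of instability.* The examples require strong contraction. Under a two-sided Lipschitz bound, large noise does stabilize trajectories, with dimension-free constants (Section 4.2).

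### 1.1 Related work

**Couplings under radial bounds.** Reflection coupling (Lindvall & Rogers, 1986) gives $W_1$ contraction (Eberle, 2016) and the optimal finite-time bound (3). For $p>1$, Luo & Wang (2016) obtain bounds of order $r^{1/p}$. Linear $W_p$ bounds at every temperature were recently proved for a class of Langevin diffusions (arXiv:2612.47142). Those bounds concern laws and do not require an adapted coupling. Chen (1994) and Burdzy & Kendall (2000) study optimization over Markovian couplings. For scalar equations, shared noise is an optimal adapted coupling (Backhoff-Veraguas et al., 2022). We compute the worst case over the whole radial class.

**Synchronization by noise.** Large noise makes trajectories contract when expansion is confined to a compact set (Flandoli et al., 2017; Monmarché, 2023). Monmarché's noise threshold depends on the strength of the inward drift. Theorem 2.2 shows that some such dependence is necessary for time-dependent drifts. Monmarché (2026) finds obstructions to contraction for large moments and, numerically, at small noise. Ours holds for the first moment at every noise level.

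**Strong solutions.** Pathwise uniqueness holds for bounded measurable drifts (Zvonkin, 1974; Veretennikov, 1981), for $L^q_tL^p_x$ drifts with $p,q\ge2$ and $d/p+2/q<1$ (Krylov & Röckner, 2005), and for maximal monotone drifts (Cépa, 1998). Known counterexamples use path dependence (Tsirelson, 1975), irregular drift (Hess-Childs & Rowan, 2026), or reflection with a rough driving signal (Gassiat, 2021). Our drift is Markovian and smooth for $t>0$, and its large part is the negative gradient of a convex function. We know of no earlier example of this kind.

**Borrowed ideas.** Rotating a vector by many nearby projections is the Zeno effect (Aharonov & Vardi, 1980), also used by Kopecká & Müller (2014). The Hilbert embedding of $|x-y|^{1/2}$ is due to Schoenberg (1938). We approximate it by finitely many Fourier features, as Rahimi & Recht (2007) do for kernels. Section 4.2 uses the shift argument of Wang (2014).

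## 2 SETUP AND MAIN RESULTS

### 2.1 Drift classes and couplings

A drift is *regular* on a compact time interval if $b$, $\nabla b$ and $\nabla^2b$ are jointly continuous and the last two are bounded.

**Definition 2.1 (Radial classes).** The class $\mathcal D^d$ consists of the regular drifts on $[0,T]\times\mathbb R^d$ that satisfy (2). For $L\ge0$, its subclass $\mathcal D^d_L$ also requires $\langle b_t(x)-b_t(y),x-y\rangle\le L|x-y|^2$.

These are the classes of Anonymous (2027) with constant noise. Our planar examples have the form

$$b_t(x)=-mx-\nabla U_t(x)+u_t(x),\qquad U_t\text{ convex},\quad u_t\text{ a gradient field}.\tag{5}$$

Such a drift satisfies (2) whenever $\|u_t\|_\infty\le A$.

An *adapted coupling* is a pair $(X,Y)$ of solutions whose driving noises $B,B'$ are Brownian motions for a common filtration. Reflection coupling is an example. The *synchronous* coupling has $B=B'$, and the notation $X^x,X^y$ always refers to it.

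### 2.2 Shared noise

**Theorem 2.2 (Optimal pathwise coefficient).** *For every $d\ge2$ and $L\ge0$,*

$$\sup_{b\in\mathcal D^d_L}\ \sup_{x\ne y}\frac{\mathbb E|X^x_T-X^y_T|}{|x-y|}=e^{LT}.\tag{6}$$

*Without a prescribed $L$,*

$$\inf_{r>0}\ \sup_{b\in\mathcal D^d}\ \sup_{|x-y|\le r}\mathbb E|X^x_T-X^y_T|>0.\tag{7}$$

*Drifts of the form (5) with $\|u_t\|_\infty\le A$ suffice in both statements.*

For $d=1$, the left side of (6) is at most $\kappa(T)$ for every $L$, and the left side of (7) is zero.

**Loss of uniqueness.** The instability in (7) can be realized by a single drift with a singularity at time zero. Suppose that $b$ is regular on $[s,T]$ for every $s>0$. A *solution from the origin* is a continuous process $X$, adapted to a filtration for which $B$ is Brownian, such that $X_0=0$ and

$$X_t-X_s=\int_s^tb_v(X_v)\,\mathrm dv+\sigma(B_t-B_s),\qquad 0<s\le t\le T.$$

It is *strong* if it is adapted to the completed filtration of $B$.

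**Theorem 2.3 (A unique law without a strong solution).** *There is a smooth drift of the form (5) on $(0,T]\times\mathbb R^2$, regular on each $[s,T]$ and with $u_t$ supported in a fixed ball, such that:*

1. *a solution from the origin exists and is unique in law;*
2. *there are two such solutions with the same noise for which, almost surely, $X_t\ne Y_t$ for all $t\in(0,T]$;*
3. *no solution from the origin is strong.*

*The drift can be chosen to satisfy either of the following:*

(a) *$\|u_t\|_\infty\le A$ for all $t$;*

(b) *$\|u_t\|_\infty\le A\log^4(e^4T/t)$, and every solution from the origin has $\int_0^T|b_t(X_t)|\,\mathrm dt<\infty$ almost surely.*

In (a), the drift integral is understood as an improper integral at zero. In (b), the solutions are ordinary Itô processes, and $u\in L^q_tL^p_x$ for all finite $p,q$.

Deleting $u$ restores pathwise uniqueness, because $|X_t-Y_t|$ is then nonincreasing. Deleting $U$ restores it by the theorems of Veretennikov and Krylov–Röckner.

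Dimension two is minimal. On the line, two solutions with the same noise cannot cross at positive times. Their maximum and minimum are therefore solutions. These have the same law by Section B.3, so they coincide.

### 2.3 Optimal adapted couplings

Let $\mathcal M$ be the set of continuous real martingales, on arbitrary filtered spaces, with $M_0=0$ and $\mathrm d\langle M\rangle_t\le4\sigma^2\mathrm dt$. For $M\in\mathcal M$, let

$$\mathrm dR^M_t=(2A-mR^M_t)\,\mathrm dt+\mathrm dM_t,\qquad R^M_0=r,$$

with absorption at zero. A *cost* is a continuous nondecreasing function $c:[0,\infty)\to[0,\infty)$ of polynomial growth with $c(0)=0$. Define

$$\mathcal V_c(r)=\inf_{M\in\mathcal M}\mathbb E\,c(R^M_T).$$

**Theorem 2.4 (Exact dimension-free bounds).** *For every cost $c$ and every $r>0$,*

$$\sup_{d\ge1}\ \sup_{b\in\mathcal D^d}\ \sup_{|x-y|=r}\ \inf_{\text{adapted }(X,Y)}\mathbb E\,c(|X_T-Y_T|)=\mathcal V_c(r),\tag{8}$$

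*where the couplings start at $(x,y)$. For the synchronous coupling,*

$$\sup_{d\ge1}\ \sup_{b\in\mathcal D^d}\ \sup_{|x-y|=r}\mathbb E\,c(|X^x_T-X^y_T|)=c(\Gamma(r)).\tag{9}$$

The coupling in (8) may use the entire drift and both trajectories. In the worst case, this information gives no advantage over choosing the variance of one scalar process.

For $c(s)=s$ we have $\mathcal V_c=\Phi_T$. Indeed, $\Phi_T(r)$ is by definition the mean for $M=2\sigma W$ with $W$ Brownian, and the sharpness of (3) gives the reverse inequality. Higher moments behave differently.

**Corollary 2.5 (Optimal Hölder exponent).** *For $p\ge1$ and $c(s)=s^p$, there is $C=C(p,m,A,\sigma,T)$ such that*

$$C^{-1}r^{1/p}\le\mathcal V_c(r)^{1/p}\le Cr^{1/p},\qquad 0<r\le1.$$

Thus no adapted coupling yields a $W_2$ bound that is linear in $r$ with a constant depending only on $m,A,\sigma,T$.

## 3 PROOF OUTLINE

Both constructions prevent the noise from averaging out local expansion. In the plane, we keep the pair inside the expanding region. In high dimension, we expand the pair wherever it is.

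### 3.1 Stretching and folding

A field of size $A$ can expand at rate $\lambda$ only on a ball of radius $\ell$ of order $A/\lambda$. Noise removes the pair from this ball in a time of order $\ell^2/\sigma^2$. Pulling the pair back with a linear drift would undo the expansion, so we return it with a fold. For $|x|\le3\ell$, set

$$F_\ell(x_1,x_2)=(f_\ell(x_1),0),\qquad f_\ell(s)=\begin{cases}-2\ell-s,&s\le-\ell,\\ s,&|s|\le\ell,\\ 2\ell-s,&s\ge\ell.\end{cases}\tag{10}$$

This map preserves horizontal separation unless one of the creases $\pm\ell$ lies between the two points.

In the plane, a fold is a limit of convex gradient flows (Lemma A.1). Projecting onto $n$ successively rotated half-planes turns one ray through the angle $\pi$ and leaves the opposite ray fixed. Lengths on the moving ray are multiplied by $\cos^n(\pi/n)$, which tends to one.

We alternate stretching for a time $\delta\ll\ell^2/\sigma^2$ with a rapid fold. A pair at separation $r$ straddles a crease with probability $O(r/(\sigma\sqrt\delta))$. Small separations therefore grow at the full rate $\lambda$, which proves (6).

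For Theorem 2.3, we take $\lambda_t=4/t$ and let the folds accumulate at zero. The failure probabilities are summable, and two solutions leave the origin with separation of order $t^4$. Reflection coupling still gives uniqueness in law.

### 3.2 Expanding every pair

Choose a map $\phi$ with $|\phi(x)-\phi(y)|^2\le|x-y|$ and near equality on a large range. Give a new block of coordinates $z$ the drift $2\sqrt A\,\gamma\phi(x)-\frac12\gamma^2z$, where $\gamma$ depends on time. Writing $\Delta$ for differences between two states, we have

$$\big\langle2\sqrt A\,\gamma\Delta\phi-\tfrac12\gamma^2\Delta z,\Delta z\big\rangle=2A|\Delta\phi|^2-\tfrac12\big|2\sqrt A\,\Delta\phi-\gamma\Delta z\big|^2\le2A|\Delta x|.\tag{11}$$

The radial bound therefore holds for every gain $\gamma$. On a short time step, a suitable gain makes the loss from the square negligible. Each step uses a new block, so the contributions are orthogonal and cannot cancel.

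For a general adapted coupling, we follow the projection of $X-Y$ onto an adapted unit vector. Up to a small error, this projection dominates $R^M$ for some $M\in\mathcal M$ (Proposition C.2). This gives the lower bound in (8). Partial reflection gives the upper bound.

## 4 TIME DEPENDENCE AND STRONG CONTRACTION

The examples above vary in time and contract very strongly in some directions. The first feature can be removed, but the second is essential.

### 4.1 Fixed potentials

**Proposition 4.1 (Langevin examples).** *For $L>0$ and $d\ge3$, the value in (6) is approached by time-independent drifts $-\nabla V+\nabla H$, where $V$ is $m$-strongly convex and $\|\nabla H\|_\infty\le A$.*

The proof uses a third coordinate, started far from equilibrium, as a clock.

### 4.2 Two-sided Lipschitz bounds

**Proposition 4.2 (Stabilization under bounded contraction).** *Let $b\in\mathcal D^d$ satisfy $\|\nabla b_t(x)\|\le K$ in operator norm. For $p\ge1$, put $\omega=(pA^2K^2/\sigma^2)^{1/3}$. Then*

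$$\big(\mathbb E|X^x_T-X^y_T|^p\big)^{1/p}\le e^2e^{(-m+6\omega)T}|x-y|.$$

The exponent tends to $-m$ as $\sigma\to\infty$, uniformly in the dimension. Under a one-sided bound, (6) shows that the optimal exponent stays equal to $L$.

## 5 CONCLUSION

In dimension at least two, the stability supplied by a radial bound is a property of laws. Monotone drifts can fold space, and folding lets a bounded perturbation separate trajectories as if there were no noise.

Three questions remain open here. We have not determined the size of the limit (7) in a fixed dimension, or the optimal dependence on $K$ in Proposition 4.2. We also do not know whether one example can combine a bounded $u$, as in Theorem 2.3(a), with an absolutely convergent drift integral, as in (b).

## REPRODUCIBILITY STATEMENT

All results are proved in Appendices A–D. No numerical computation is used.

## AI USE STATEMENT

An AI system developed the results and wrote this manuscript. The proofs have not been formally verified.

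## REFERENCES

Y. Aharonov and M. Vardi. Meaning of an individual "Feynman path". *Physical Review D*, 21, 1980.

Anonymous. Sharp Wasserstein-1 stability for diffusions under radial drift bounds. Under review at ICLR, 2027.

arXiv:2612.47142. Uniform functional inequalities, Wasserstein and entropic contraction for Langevin diffusion without global dissipativity. Preprint.

J. Backhoff-Veraguas, S. Källblad, and B. A. Robinson. Adapted Wasserstein distance between the laws of SDEs. arXiv:2209.03243, 2022.

E. Beyler and F. Bach. Convergence of deterministic and stochastic diffusion-model samplers: A simple analysis in Wasserstein distance. arXiv:2508.03210, 2025.

K. Burdzy and W. S. Kendall. Efficient Markovian couplings: Examples and counterexamples. *Annals of Applied Probability*, 10, 2000.

E. Cépa. Problème de Skorohod multivoque. *Annals of Probability*, 26, 1998.

M.-F. Chen. Optimal Markovian couplings and applications. *Acta Mathematica Sinica*, 10, 1994.

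A. Eberle. Reflection couplings and contraction rates for diffusions. *Probability Theory and Related Fields*, 166, 2016.

F. Flandoli, B. Gess, and M. Scheutzow. Synchronization by noise. *Probability Theory and Related Fields*, 168, 2017.

P. Gassiat. Non-uniqueness for reflected rough differential equations. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 57, 2021.

E. Hess-Childs and K. Rowan. Sharp pathwise nonuniqueness for additive SDEs. arXiv:2604.23883, 2026.

E. Kopecká and V. Müller. A product of three projections. *Studia Mathematica*, 223, 2014.

N. V. Krylov and M. Röckner. Strong solutions of stochastic equations with singular time dependent drift. *Probability Theory and Related Fields*, 131, 2005.

T. Lindvall and L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. *Annals of Probability*, 14, 1986.

D. Luo and J. Wang. Exponential convergence in $L^p$-Wasserstein distance for diffusion processes without uniformly dissipative drift. *Mathematische Nachrichten*, 289, 2016.

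P. Monmarché. Wasserstein contraction and Poincaré inequalities for elliptic diffusions with high diffusivity. *Annales Henri Lebesgue*, 6, 2023.

P. Monmarché. Long-time $L^p$ Wasserstein contraction for diffusion processes without global dissipativity. arXiv:2603.00773, 2026.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *Advances in Neural Information Processing Systems*, 2007.

I. J. Schoenberg. Metric spaces and positive definite functions. *Transactions of the American Mathematical Society*, 44, 1938.

B. S. Tsirelson. An example of a stochastic differential equation having no strong solution. *Theory of Probability and Its Applications*, 20, 1975.

A. Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. *Mathematics of the USSR-Sbornik*, 39, 1981.

F.-Y. Wang. Integration by parts formula and shift Harnack inequality for stochastic equations. *Annals of Probability*, 42, 2014.

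A. K. Zvonkin. A transformation of the phase space of a diffusion process that removes the drift. *Mathematics of the USSR-Sbornik*, 22, 1974.

**Appendix guide.** Appendix A constructs the folds. Appendix B uses them to prove Theorems 2.2 and 2.3. Appendix C, which is independent of the first two, proves Theorem 2.4 and Corollary 2.5. Appendix D proves the results of Section 4.

## A STRETCHING AND FOLDING

### A.1 Folds from convex potentials

**Lemma A.1.** *For $\ell,\eta>0$ there is a smooth function $\widetilde U$ on $[0,1]\times\mathbb R^2$ with the following properties. It is convex in space, vanishes for times near $0$ and $1$, and has bounded spatial derivatives of every positive order. For $|x|\le3\ell$, the solution of $\dot y=-\nabla\widetilde U_t(y)$ with $y_0=x$ has length at most $10\ell$ and satisfies $|y_1-F_\ell(x)|\le\eta$.*

*Proof.* We first use exact projections onto half-planes. Projecting onto $\{x_2\ge0\}$ and then onto $\{x_2\le0\}$ sends $x$ to $(x_1,0)$. The displacement is at most $3\ell$.

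Put $e(\vartheta)=(\cos\vartheta,\sin\vartheta)$ and $\vartheta_j=j\pi/n$, where $n\ge3$. Define

$$H_j=\{z:\langle z-\ell e_1,e(\vartheta_j+\pi/2)\rangle\ge0\},\qquad1\le j\le n.$$

For $s\ge0$, the point $(\ell-s)e_1$ belongs to every $H_j$, since $s\sin\vartheta_j\ge0$. Projection onto $H_j$ sends

$$\ell e_1+se(\vartheta_{j-1})\quad\text{to}\quad\ell e_1+s\cos(\pi/n)\,e(\vartheta_j),$$

with displacement $s\sin(\pi/n)$. The $n$ projections thus send $(\ell+s)e_1$ to $(\ell-s\cos^n(\pi/n))e_1$. For $s\le2\ell$, this point lies in $[-\ell,\ell]\times\{0\}$, and the displacements sum to at most $2\pi\ell$.

Now apply the mirror construction at $-\ell$. Each point is moved by at most one of the two folds. The full composition converges uniformly to $F_\ell$ as $n\to\infty$, and its displacements sum to at most $(3+2\pi)\ell<10\ell$. Fix $n$ so that the error is at most $\eta/2$.

It remains to replace each projection by a flow. Choose a smooth convex $\psi$ that vanishes on $(-\infty,0]$, has $\psi'>0$ on $(0,\infty)$, and is affine on $[1,\infty)$. For a half-plane $\{\langle\nu,z\rangle\le a\}$ with $|\nu|=1$, use the potential

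$$\Lambda\,g(t)\,\psi(\langle\nu,z\rangle-a),$$

where $g\ge0$ is a nonzero smooth bump. Its trajectories move monotonically along straight segments. As $\Lambda\to\infty$, its flow map converges to the projection, locally uniformly. Place the finitely many bumps on successive disjoint subintervals of $(0,1)$ and take $\Lambda$ large. ∎

### A.2 One round

Fix a smooth nonincreasing $\zeta$ that equals $1$ on $[0,3]$ and $0$ on $[4,\infty)$. Given a smooth rate $\lambda_t\ge0$ and a smooth nondecreasing radius $\ell_t>0$, set

$$u_t(x)=(\lambda_t+m)\,\zeta(|x|/\ell_t)\,x.\tag{12}$$

This radial field is a gradient, and

$$\|u_t\|_\infty\le4(\lambda_t+m)\ell_t,\qquad\nabla u_t\preceq(\lambda_t+m)I.\tag{13}$$

On the ball $|x|\le3\ell_t$ we have $-mx+u_t(x)=\lambda_tx$.

A *round* is an interval $[s,t]$ with $a:=\exp\int_s^t\lambda_v\,\mathrm dv\le4/3$. Write $\delta=t-s$ and $\ell=\ell_s$, and put

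$$Q_v=\sigma\int_s^v\exp\Big(-\int_s^w\lambda\Big)\mathrm dB_w,\qquad G=aQ_t.$$

The coordinates of $G$ are Gaussian with variance at least $\sigma^2\delta$.

**Lemma A.2.** *Let $0<\eta<\ell/2$. There are a smooth convex potential $U$, with time support inside $(s,t)$ and bounded spatial derivatives of positive order, and an event $E$ determined by the noise increments on $[s,t]$, such that*

$$\mathbb P(E^c)\le4e^{-\ell^2/(8\sigma^2\delta)}+\eta.$$

*On $E$, every solution with drift (5) and $|X_s|\le3\ell/2$ satisfies $|aX_s+G|\le3\ell$ and*

$$|X_t-F_\ell(aX_s+G)|\le\eta,\qquad\sup_{[s,t]}|X|\le14\ell,\qquad\int_s^t|\nabla U_v(X_v)|\,\mathrm dv\le11\ell.\tag{14}$$

*Proof.* Let $E_0$ be the event that both coordinates of $Q$ stay in $[-\ell/2,\ell/2]$. The Gaussian maximal inequality gives $\mathbb P(E_0^c)\le4e^{-\ell^2/(8\sigma^2\delta)}$. On $E_0$, the path $\exp(\int_s^v\lambda)(X_s+Q_v)$ has norm at most $\frac43(\frac32+\frac34)\ell=3\ell$. It is therefore the solution for $U=0$, and it ends at $aX_s+G$.

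Take $\widetilde U$ from Lemma A.1 with accuracy $\eta/2$. For small $h>0$, set $U_v=h^{-1}\widetilde U_{(v-t+h)/h}$ on $[t-h,t]$, and $U=0$ earlier. The rescaled path $Z_\theta=X_{t-h+h\theta}$ satisfies

$$Z_\theta=Z_0-\int_0^\theta\nabla\widetilde U_w(Z_w)\,\mathrm dw+h\int_0^\theta\big(u_{t-h+hw}(Z_w)-mZ_w\big)\mathrm dw+\sigma(B_{t-h+h\theta}-B_{t-h}).$$

Fix a Brownian path in $E_0$ and let $h\downarrow0$. Then $Z_0\to aX_s+G$. By Grönwall's inequality, $Z$ converges uniformly to the gradient flow started at that point. The integral $\int_0^1|\nabla\widetilde U_w(Z_w)|\,\mathrm dw$ converges to the length of that flow. Both limits are uniform over $|X_s|\le3\ell/2$.

Hence, for each path in $E_0$, (14) holds for all sufficiently small $h$. Choose a deterministic $h$ for which it fails on a subset of $E_0$ of probability at most $\eta$, and remove that subset. ∎

### A.3 Successive rounds

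Consider rounds $[s_{j-1},s_j]$ for $1\le j\le n$, with lengths $\delta_j$ and accuracies $\eta_j$. Use the potential of Lemma A.2 on each. Let $\varrho>0$ solve $\varrho'=\lambda\varrho$.

**Lemma A.3.** *Suppose that $\varrho(s_0)\le\ell_{s_0}$ and $\varepsilon_0:=2\sum_j\eta_j/\varrho(s_j)\le1/2$. Start two synchronous solutions at $0$ and $\varrho(s_0)e_1$ at time $s_0$. Outside an event of probability at most*

$$\sum_{j=1}^n\left[4\exp\Big(-\frac{\ell_{s_{j-1}}^2}{8\sigma^2\delta_j}\Big)+\eta_j+\frac{3\varrho(s_j)}{\sigma\sqrt{\delta_j}}\right],\tag{15}$$

*both satisfy (14) in every round, and their distance at time $s_n$ is at least $(1-\varepsilon_0)\varrho(s_n)$.*

*Proof.* Let $D_j$ be the distance between the first coordinates at time $s_j$. Call a round good if its event $E$ occurs and neither crease lies between the first coordinates of $aX_s+G$ and $aY_s+G$. The function $f_\ell$ is then an isometry between those coordinates.

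If the first $j$ rounds are good, both endpoints have norm at most $\ell_{s_{j-1}}+\eta_j\le3\ell_{s_j}/2$. Moreover,

$$\left|D_j-\frac{\varrho(s_j)}{\varrho(s_{j-1})}D_{j-1}\right|\le2\eta_j,\qquad\text{so by induction}\qquad\left|\frac{D_j}{\varrho(s_j)}-1\right|\le\varepsilon_0.$$

Condition on a past in which the first $j-1$ rounds are good. The next $G$ is independent of this past. Its density bound shows that a crease separates the pair with probability at most

$$\frac{2aD_{j-1}}{\sigma\sqrt{2\pi\delta_j}}\le\frac{3\varrho(s_j)}{\sigma\sqrt{\delta_j}}.$$

Summing over the first round that is not good gives (15). ∎

## B PLANAR INSTABILITY AND NONUNIQUENESS

It suffices to treat $d=2$. Further coordinates receive the drift $-mx_i$ and the same initial values in both solutions.

### B.1 The coefficient $e^{LT}$

The upper bound in (6) follows from (4). For the lower bound, take $\lambda=L$ and $\ell=A/(4(L+m))$. By (13), the resulting drifts belong to $\mathcal D^2_L$.

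Use $n$ rounds of length $T/n$, with $n$ large enough that $e^{LT/n}\le4/3$. Let $\varrho(t)=re^{Lt}$. The sum (15) is at most

$$4ne^{-n\ell^2/(8\sigma^2T)}+\sum_j\eta_j+\frac{3n^{3/2}e^{LT}r}{\sigma\sqrt T}.$$

Given $0<\varepsilon<1/2$, choose $n$ large, then $r$ small, and then the $\eta_j$ small. This makes both the displayed sum and $\varepsilon_0$ at most $\varepsilon$. Lemma A.3 gives

$$\mathbb E|X^0_T-X^{re_1}_T|\ge(1-\varepsilon)^2e^{LT}r,$$

which proves (6). ∎

### B.2 Two solutions from the origin

Take $\lambda_t=4/t$, $\varrho(t)=t^4$ and $c_0=A/(4(4+mT))$. Use the rounds $[t_{k+1},t_k]$, of length $\delta_k$, specified below.

| | Case (a) | Case (b) |
|---|---|---|
| $\ell_t$ | $c_0t$ | $c_0t\log^4(e^4T/t)$ |
| $t_k$ | $Tk^{-1/2}$ | $T/(k\log^6k)$ |
| order of $\delta_k$ | $k^{-3/2}$ | $k^{-2}\log^{-6}k$ |
| order of $\ell_{t_{k+1}}^2/\delta_k$ | $k^{1/2}$ | $\log^2k$ |
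| $t_k^4/\sqrt{\delta_k}$ | $O(k^{-5/4})$ | $O(k^{-3})$ |

Both radii are nondecreasing on $(0,T]$, and (13) gives the stated bounds on $u$. Since $t_k/t_{k+1}\to1$, the intervals are rounds for all $k\ge k_0$, for some $k_0\ge3$.

Apply Lemma A.2 on these rounds with $\eta_k<\min\{\ell_{t_{k+1}}/2,\,2^{-k-2}t_k^4\}$. Set $U=0$ on $[t_{k_0},T]$. Each interval $[s,T]$ with $s>0$ meets finitely many rounds, so the drift is smooth and regular there.

By the table, the terms of (15) are summable over $k$. Let $P_k$ be their sum over indices at least $k$, so that $P_k\to0$. In case (b), $\ell_{t_k}$ has order $k^{-1}\log^{-2}k$, so $\sum_k\ell_{t_k}<\infty$ as well.

For large $n$, start synchronous solutions $X^n,Y^n$ at $0$ and $t_n^4e_1$ at time $t_n$. Extend them as constants to $[0,t_n]$. For $n>k\ge k_0$, Lemma A.3 shows that, with probability at least $1-P_k$,

$$\sup_{[0,t_k]}\big(|X^n|\vee|Y^n|\big)\le14\ell_{t_k},\qquad|X^n_{t_k}-Y^n_{t_k}|\ge\frac{t_k^4}2,\qquad\int_{t_n}^{t_k}|\nabla U_t(X^n_t)|\,\mathrm dt\le11\sum_{j\ge k}\ell_{t_j}.\tag{16}$$

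After time $t_k$, each solution is a continuous function of its value at $t_k$ and of $B$. Together with the first bound in (16), this shows that $(X^n,Y^n,B)$ is tight in the uniform topology on $[0,T]$.

Let $(X,Y,B)$ be a subsequential limit in law. Both $X$ and $Y$ start at zero and satisfy the integral equation on each $[s,T]$. For every $t>0$, the increments of $B$ after $t$ are independent of the triple up to $t$, because this property passes to the limit. Thus $X$ and $Y$ are solutions from the origin with the same noise.

The portmanteau theorem gives $\mathbb P(X_{t_k}\ne Y_{t_k})\ge1-P_k$. The flow between any two positive times is injective, since the drift is Lipschitz there. Solutions that differ at one positive time therefore differ at all positive times. Letting $k\to\infty$ proves assertion 2 of Theorem 2.3.

In case (b), restrict the last integral in (16) to $[t_i,t_k]$ for a fixed $i>k$. The resulting bound defines a closed set of paths, so it holds for $X$ with probability at least $1-P_k$. Let $i\to\infty$ and then $k\to\infty$. This gives $\int_0^T|\nabla U_t(X_t)|\,\mathrm dt<\infty$ almost surely. The other two terms of (5) are integrable by continuity of $X$ and the bound on $u$.

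### B.3 Uniqueness in law and absence of strong solutions

Put $\bar A_t=\|u_t\|_\infty$. In both cases $\int_0^v\bar A_t\,\mathrm dt=o(\sqrt v)$ as $v\downarrow0$.

Couple two solutions by reflection from points $x,y$ at a time $s>0$. Until they meet, their distance at time $t\le v$ is at most

$$|x-y|+2\int_0^v\bar A_w\,\mathrm dw+2\sigma(W_t-W_s),$$

where $W$ is a scalar Brownian motion. The reflection principle then bounds the probability that they have not met by time $v$.

Let $X,X'$ be any two solutions from the origin, realized independently. Apply this coupling conditionally on their values at $s$. The total variation distance between their path laws on $[v,T]$ is at most

$$\mathbb E\min\left\{1,\ \frac{|X_s-X'_s|+2\int_0^v\bar A_w\,\mathrm dw}{\sigma\sqrt{2\pi(v-s)}}\right\}.$$

Let $s\downarrow0$ and then $v\downarrow0$. The laws agree on every $[t,T]$ with $t>0$, and hence on $[0,T]$. This completes assertion 1. It also transfers the integrability in (b) to every solution.

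The equation expresses $B$ as a fixed measurable function of $X$, so the joint law of $(X,B)$ is unique too. If one solution were a measurable function of $B$, every solution would almost surely be that same function of its noise. This contradicts assertion 2 and completes Theorem 2.3. ∎

### B.4 Failure of uniform continuity

Take the drift of case (a) and define $b^n_t=b_{(t+t_n)\wedge T}$. Then $b^n\in\mathcal D^2$. Start its solutions at $0$ and $t_n^4e_1$.

At time $T-t_n$, this pair has the law of $(X^n_T,Y^n_T)$. During the remaining time, its distance is multiplied by at least $\exp(-t_n\operatorname{Lip}(b_T))$. Along the subsequence of Section B.2, the limit inferior of the expected terminal distance is therefore at least $\mathbb E|X_T-Y_T|>0$. Since $t_n^4\to0$, this proves (7). ∎

## C ADAPTED COUPLINGS

### C.1 Upper bounds

The upper bound in (9) follows from (4). For (8), fix $M\in\mathcal M$ and write $\mathrm d\langle M\rangle_t=4\sigma^2a_t^2\,\mathrm dt$ with $0\le a_t\le1$. Let $W$ be an independent Brownian motion in $\mathbb R^d$. Until the solutions meet, put $\theta=(X-Y)/|X-Y|$ and

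$$\Sigma=I-\big(1-\sqrt{1-a^2}\big)\theta\theta^\top,\qquad\mathrm dB=\Sigma\,\mathrm dW+\frac{\theta}{2\sigma}\,\mathrm dM,\qquad\mathrm dB'=\Sigma\,\mathrm dW-\frac{\theta}{2\sigma}\,\mathrm dM.$$

After they meet, drive both by $W$. The coupled equation is locally Lipschitz off the diagonal. Lévy's characterization shows that $B$ and $B'$ are Brownian motions, so neither solution explodes.

The noise in $X-Y$ is radial. Before meeting, Itô's formula therefore gives

$$\mathrm d|X-Y|\le(2A-m|X-Y|)\,\mathrm dt+\mathrm dM.$$

Hence $|X_t-Y_t|\le R^M_t$ for all $t$, which proves the upper bound in (8).

We record one estimate for the case in which $M$ is $2\sigma$ times a scalar Brownian motion:

$$\sup_{t\le T}\mathbb E(R^M_t)^p\le C_pr,\qquad0<r\le1,\quad p\ge1.\tag{17}$$

Comparison with Brownian motion of drift $2A$ gives

$$\mu_0(t):=\mathbb P(R^M_t>0)\le r\left(\frac1{\sigma\sqrt{2\pi t}}+\frac A{\sigma^2}\right);$$

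this is equation (51) of Anonymous (2027) in the original units. Put $\mu_k(t)=\mathbb E(R^M_t)^k$ for integers $k\ge1$. Itô's formula gives

$$\mu_k(t)\le r^k+\int_0^t\big[2Ak\,\mu_{k-1}+2\sigma^2k(k-1)\,\mu_{k-2}\big]\mathrm dv,$$

with the last term absent for $k=1$. Induction proves (17) for integers. The inequality $s^p\le s+s^{\lceil p\rceil}$ gives the remaining exponents.

### C.2 Finite-dimensional features

**Lemma C.1.** *For $n\ge1$ and $h,\Lambda>0$, there is a smooth map $\phi:\mathbb R^n\to\mathbb R^k$, bounded together with all its derivatives, such that*

$$|\phi(x)-\phi(y)|^2\le|x-y|\quad\text{for all }x,y,\qquad|\phi(x)-\phi(y)|^2\ge|x-y|-h\quad\text{if }|x-y|\le\Lambda.$$

*Proof.* Rotation invariance and scaling give

$$|z|=c_n\int_{\mathbb R^n}(1-\cos\langle\xi,z\rangle)\,|\xi|^{-n-1}\mathrm d\xi.$$

Restrict the integral to a large compact annulus. This decreases it, and by Dini's theorem the loss is at most $h/2$ on $|z|\le\Lambda$.

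Partition the annulus into small cells and concentrate the mass $w_i$ of each cell at one of its points $\xi_i$. The function $\xi\mapsto\cos\langle\xi,z\rangle$ is $|z|$-Lipschitz. For a fine enough partition, the integral therefore changes by at most $\beta|z|$ for every $z$, where $\beta=h/(4\Lambda)$.

Let $\phi$ have the components $\sqrt{w_i/(2+2\beta)}\,(\cos\langle\xi_i,x\rangle,\sin\langle\xi_i,x\rangle)$. Then

$$|\phi(x)-\phi(y)|^2=\frac1{1+\beta}\sum_iw_i\big(1-\cos\langle\xi_i,x-y\rangle\big),$$

and both bounds follow. ∎

### C.3 Saturating the radial bound

For $M\in\mathcal M$, write

$$S_t=r+2A\int_0^te^{mv}\,\mathrm dv+\int_0^te^{mv}\,\mathrm dM_v.\tag{18}$$

Until absorption, $R^M_t=e^{-mt}S_t$.

**Proposition C.2.** *Let $0<\varepsilon<\min\{1,r/2\}$. There are a dimension $d$ and a drift $b\in\mathcal D^d$ with the following property. For every adapted coupling from $re_1$ and $0$, there is $M\in\mathcal M$ on the same space such that*

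$$\mathbb P\Big(\min_{[0,T]}S\ge2\varepsilon\ \text{ and }\ e^{mT}|X_T-Y_T|<S_T-\varepsilon\Big)\le\varepsilon.\tag{19}$$

*For the synchronous coupling, $M=0$.*

*Proof.* **Rescaling.** We construct $b_t(x)=-mx+e^{-mt}\widetilde b_t(e^{mt}x)$. With $A_t=Ae^{mt}$, condition (2) becomes

$$\langle\widetilde b_t(x)-\widetilde b_t(y),x-y\rangle\le2A_t|x-y|.\tag{20}$$

For the rest of the proof we work with the rescaled processes $e^{mt}X_t$ and $e^{mt}Y_t$, which have drift $\widetilde b$. Let $\Delta_t$ be their difference. Its martingale part is

$$N_t=\sigma\int_0^te^{mv}\,\mathrm d(B-B')_v,\qquad\mathrm d\langle N\rangle_t\preceq4\sigma^2e^{2mt}I\,\mathrm dt.$$

Constants denoted by $C$ depend only on $m,A,\sigma,T$.

**The drift.** Divide $[0,T]$ into stages of equal length $h<1$, with $4A_Th\le\varepsilon$. We introduce coordinates stage by stage, starting from $\mathbb R$. The first coordinate has zero drift. The drift of each later block will depend only on itself and on coordinates from earlier stages.

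Consider a stage $[s,s+h]$, and let $E$ be the space of coordinates already introduced. Their drift is zero from time $s$ onward. The law of the $E$-component of each solution is thus already determined and does not depend on the coupling. We can therefore choose $\Lambda$ so that, for every coupling,

$$\mathcal B=\Big\{\sup_{[s,s+h]}|\Delta^E|>\Lambda\Big\}\quad\text{satisfies}\quad\mathbb P(\mathcal B)\le h.$$

Take $\phi:E\to\mathbb R^k$ from Lemma C.1 with these values of $h$ and $\Lambda$.

Split the stage into $J$ steps $[s_j,s_j+\delta]$, where $\delta=h/J$. On step $j$, choose a continuous function $w_j\ge0$, supported in the interior of the step, such that

$$\int w_j^2=1-\delta^2,\qquad\sqrt\delta-\delta\le\int w_j\le\sqrt\delta.$$

A function close in $L^2$ to the appropriate constant has these properties. Put

$$q_j(t)=\Big(\delta^2+\int_0^tw_j^2\Big)^{1/2},\qquad\gamma_j=w_j/q_j.$$

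Then $q_j=\delta$ before the step, $q_j=1$ after it, and $q_j'=\gamma_j^2q_j/2$.

For each step, introduce a block $z_j\in\mathbb R^k$ with drift

$$2\sqrt{A_s}\,\gamma_j(t)\,\phi(x^E)-\tfrac12\gamma_j(t)^2z_j.$$

At any time, at most one block has a nonzero drift. Identity (11) therefore gives (20). The resulting drift is regular.

**One block.** Write $\Delta\phi_t$ for the difference of $\phi$ along the two solutions. The product rule gives

$$\mathrm d(q_j\Delta^j)=2\sqrt{A_s}\,w_j\,\Delta\phi_t\,\mathrm dt+q_j\,\mathrm dN^j.$$

Consequently,

$$\Delta^j_{s+h}=2\sqrt{A_s\delta}\,\Delta\phi_{s_j}+\int_{s_j}^{s+h}q_j\,\mathrm dN^j+\rho_j,\tag{21}$$

where

$$\rho_j=\delta N^j_{s_j}+2\sqrt{A_s}\Big(\int w_j\Delta\phi_t\,\mathrm dt-\sqrt\delta\,\Delta\phi_{s_j}\Big).$$

The map $\phi$ is bounded and Lipschitz, and the $E$-coordinates move only by noise during the stage. Hence $\mathbb E|\rho_j|\le C_\phi\delta$. Here $C_\phi$ may depend on $E$ and $\phi$, but not on $J$ or on the coupling. Choose $J$ so large that

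$$J^{-1/2}\sum_j\mathbb E|\rho_j|\le C_\phi hJ^{-1/2}\le h^2.\tag{22}$$

This completes the stage. There are finitely many stages, so the final dimension is finite.

**An adapted direction.** Fix a coupling. At each stage boundary $s$ we define an $\mathcal F_s$-measurable unit vector $\theta_s\in E$, and we set $P_s=\langle\theta_s,\Delta^E_s\rangle$. Initially $\theta_0=e_1$ and $P_0=r$.

Put $\alpha=(4A_sh/P_s)^{1/2}$ if $P_s\ge\varepsilon$, and $\alpha=0$ otherwise. Then $\alpha\le1$. Let $v_j$ be the direction of $\Delta\phi_{s_j}$, or a fixed unit vector if that difference vanishes. Define

$$\theta_{s+h}=\big(\sqrt{1-\alpha^2}\,\theta_s,\ \alpha J^{-1/2}v_1,\ \dots,\ \alpha J^{-1/2}v_J\big).$$

During the stage, let $\vartheta_t$ have $E$-component $\sqrt{1-\alpha^2}\,\theta_s$ and $j$th block $\alpha J^{-1/2}q_j(t)v_j\mathbf 1_{\{t>s_j\}}$. Its other coordinates are zero. This process is predictable, and $|\vartheta_t|\le1$. Therefore

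$$M_t:=\int_0^te^{-mv}\langle\vartheta_v,\mathrm dN_v\rangle$$

belongs to $\mathcal M$. It vanishes for the synchronous coupling.

On $\{P_s\ge\varepsilon\}$, equation (21) gives

$$P_{s+h}\ge\sqrt{1-\alpha^2}\,P_s+\frac{4A_sh}{J}\sum_j\frac{|\Delta\phi_{s_j}|}{\sqrt{P_s}}+\int_s^{s+h}e^{mv}\,\mathrm dM_v-J^{-1/2}\sum_j|\rho_j|.\tag{23}$$

Since $\sqrt{1-\alpha^2}\ge1-\alpha^2/2-\alpha^4/2$, the first term is at least $P_s-2A_sh-8A_s^2h^2/\varepsilon$.

For the second term, put

$$\Xi=h+\sup_{t\in[s,s+h]}|\langle\theta_s,N^E_t-N^E_s\rangle|.$$

Doob's inequality gives $\mathbb E\Xi\le C\sqrt h$, independently of the dimension. Outside $\mathcal B$, throughout the stage,

$$|\Delta\phi_t|^2\ge|\Delta^E_t|-h\ge\langle\theta_s,\Delta^E_t\rangle-h\ge P_s-\Xi.$$

On $\{P_s\ge\varepsilon\}$ it follows that $|\Delta\phi_{s_j}|/\sqrt{P_s}\ge1-\Xi/\varepsilon-\mathbf 1_{\mathcal B}$.

Insert these bounds in (23). Using (22) and $\int_s^{s+h}A_v\,\mathrm dv\le A_sh+Ch^2$, we obtain

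$$P_{s+h}\ge P_s+(S_{s+h}-S_s)-\mathcal E_s\qquad\text{on }\{P_s\ge\varepsilon\},\tag{24}$$

where $\mathcal E_s\ge0$ and $\mathbb E\mathcal E_s\le Ch^{3/2}/\varepsilon$.

**Summing the stages.** Markov's inequality gives

$$\mathbb P\Big(\sum_s\mathcal E_s>\varepsilon\Big)\le\frac{C\sqrt h}{\varepsilon^2}.$$

Choose $h$ at the outset so that this is at most $\varepsilon$.

Suppose that $\sum_s\mathcal E_s\le\varepsilon$ and $\min S\ge2\varepsilon$. Induction with (24) gives $P_s\ge S_s-\varepsilon\ge\varepsilon$ at every stage boundary. Finally $|\Delta_T|\ge P_T$, which proves (19). ∎

### C.4 Lower bounds and the Hölder exponent

*Proof of the lower bounds in Theorem 2.4.* For $M=0$, we have $S\ge r$ and $S_T=e^{mT}\Gamma(r)$. Letting $\varepsilon\downarrow0$ in (19) proves (9).

For (8), take the drift of Proposition C.2 and any adapted coupling. Let $\tau$ be the first time that $S$ reaches $2\varepsilon$. Define $M'\in\mathcal M$ to follow $M$ until $\tau$, and afterwards to have the increments of $2\sigma W$ for an independent Brownian motion $W$.

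On $\{\tau\le T\}$, the process $R^{M'}$ restarts from a value of at most $2\varepsilon$. By (17), continuity of $c$ at zero and polynomial growth, this event contributes $o(1)$ to the cost. Thus

$$\mathcal V_c(r)\le\mathbb E\big[c(e^{-mT}S_T);\tau>T\big]+o(1)\qquad(\varepsilon\downarrow0),$$

uniformly over couplings.

Every moment of $S_T$ is bounded uniformly over $\mathcal M$. Replacing $S_T$ by $S_T-\varepsilon$ in this expectation therefore changes it by $o(1)$. So does discarding an event of probability at most $\varepsilon$. Now (19) gives

$$\mathbb E\,c(|X_T-Y_T|)\ge\mathcal V_c(r)-o(1),$$

again uniformly over couplings. This proves (8). ∎

*Proof of Corollary 2.5.* The upper bound is (17). For the lower bound, fix $M\in\mathcal M$ and put

$$\widetilde M_t=\int_0^te^{mv}\,\mathrm dM_v,\qquad\beta=\frac{Ae^{-mT}}{2\sigma^2}.$$

Then $\frac\beta2\langle\widetilde M\rangle_t\le A\int_0^te^{mv}\,\mathrm dv$. By the exponential martingale inequality, with probability at least $1-e^{-\beta r}$,

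$$-\widetilde M_t-\tfrac\beta2\langle\widetilde M\rangle_t<r\qquad\text{for all }t\le T.$$

On this event $S_t>A\int_0^te^{mv}\,\mathrm dv$, so absorption does not occur. Hence

$$\mathcal V_c(r)\ge(1-e^{-\beta r})\left(\frac{A(1-e^{-mT})}m\right)^p.$$

The right side is bounded below by a positive multiple of $r$ for $r\le1$. ∎

## D FIXED POTENTIALS AND TWO-SIDED BOUNDS

### D.1 Adding a clock

*Proof of Proposition 4.1.* Take an example from Section B.1 with $m'=m+1$ in place of $m$, and with $L'\in(0,L)$ in place of $L$. Its field $u=\nabla H$ does not depend on time, and $\nabla^2H\preceq(L'+m')I$. Extend $U_t$ by zero outside $[0,T]$.

The potential $U_t$ is uniformly Lipschitz in space. Its truncation $U^\Lambda_t(x)=\zeta(|x|/\Lambda)U_t(x)$ therefore has Hessian at least $-O(1/\Lambda)I$. On $\mathbb R^2\times\mathbb R$, define

$$V(x,z)=\frac{m'}2(|x|^2+z^2)+U^\Lambda_{-\log(z/Z)/m'}(x),$$

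with the last term set to zero for $z\le0$.

That term is a fixed smooth compactly supported function of $(x,z/Z)$. Its derivatives involving $z$ tend to zero uniformly as $Z\to\infty$. Taking $Z\to\infty$ and then $\Lambda\to\infty$ gives $\nabla^2V\succeq(m'-o(1))I$. Thus $V$ is eventually $m$-strongly convex, and $-\nabla V+\nabla H\in\mathcal D^3_L$.

Start the third coordinate of both solutions at $Z$. As $Z\to\infty$, the ratio $z_t/Z$ converges uniformly to $e^{-m't}$, almost surely. By Grönwall's inequality, the first two coordinates converge to the planar solutions with potential $U^\Lambda$. For each noise path, these agree with the original planar solutions once $\Lambda$ is large.

Fatou's lemma gives a coefficient of at least $(1-\varepsilon)^2e^{L'T}$. Let $\varepsilon\downarrow0$ and $L'\uparrow L$. Further coordinates again receive the drift $-mx_i$. ∎

### D.2 Averaging along one direction

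*Proof of Proposition 4.2.* Condition (2) at large distances gives $m\le K$. If $\omega\ge K$, the claim follows from the bound $e^{KT}$. Otherwise put $\delta=\omega/(pK^2)$, so that $K\delta\le1$.

Fix a unit vector $\theta$, a state at time $s$, and $0<\tau\le\delta$. Let $\rho$ be the density of $X_{s+\tau}$. The shifted path $X_{s+v}+\epsilon(v/\tau)\theta$ solves (1) with an additional drift of norm at most $\epsilon(1/\tau+K)\le2\epsilon/\tau$. Girsanov's theorem and Pinsker's inequality give

$$\|\rho(\cdot-\epsilon\theta)-\rho\|_{L^1}\le\frac{2\epsilon}{\sigma\sqrt\tau}.$$

Every mollification $\bar\rho$ of $\rho$ therefore satisfies $\int|\partial_\theta\bar\rho|\le2/(\sigma\sqrt\tau)$.

By (2), the function $g(x)=\langle b_{s+\tau}(x)+mx,\theta\rangle$ increases by at most $2A$ across any interval parallel to $\theta$. On each line in that direction, decompose the superlevel sets of $\bar\rho$ into intervals. Each interval has two endpoints, so the one-dimensional coarea formula gives

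$$\int(\partial_\theta g)\,\bar\rho\le A\int|\partial_\theta\bar\rho|.$$

Removing the mollification yields

$$\mathbb E\langle\nabla b_{s+\tau}(X_{s+\tau})\theta,\theta\rangle\le-m+\frac{2A}{\sigma\sqrt\tau}.\tag{25}$$

Let $v_t$ be the derivative of $X^x_t$ in a fixed initial unit direction, and put $\theta_t=v_t/|v_t|$. Then

$$|\dot\theta_t|\le K,\qquad\frac{\mathrm d}{\mathrm dt}\log|v_t|=\langle\nabla b_t(X_t)\theta_t,\theta_t\rangle.$$

Replacing $\theta_t$ by $\theta_s$ on $[s,s+\delta]$ changes the time integral of the last expression by at most $K^2\delta^2$. By (25), the increment $I=\log(|v_{s+\delta}|/|v_s|)$ satisfies

$$\mathbb E[I\mid\mathcal F_s]\le-m\delta+\frac{4A\sqrt\delta}\sigma+K^2\delta^2,\qquad|I|\le K\delta.$$

Hoeffding's lemma and the choice of $\delta$ give

$$\frac1p\log\mathbb E[e^{pI}\mid\mathcal F_s]\le\Big(-m+4\omega+\frac\omega p+\frac\omega2\Big)\delta\le(-m+6\omega)\delta.$$

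Iterate over the complete intervals of length $\delta$. The last incomplete interval costs an additional factor of at most $e^{(K+m)\delta}\le e^2$. Hence $\|v_T\|_{L^p}\le e^2e^{(-m+6\omega)T}$. Integrating along the segment from $x$ to $y$ proves the proposition. ∎
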